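\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{mydef}{Definition}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Minimal Overactuation of Linear Driftless Systems\\ Resilient to the Loss of Several Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resilient system reaches its target even when some of its actuators produce uncontrolled inputs. For linear driftless systems with $n$ states and energy-bounded inputs, Bouvier and Ornik proved that resilience to the loss of one actuator takes exactly $2n+1$ actuators. They left the case of several losses open. We show that two losses take $2n+\sqrt{2n}+O(1)$ actuators. For every sufficiently large $n$, our design exceeds an explicit lower bound by at most six actuators, and for infinitely many $n$ we obtain the exact minimum. For all $n\geq1$ and any number $p\geq2$ of losses, we prove that the number of actuators needed beyond $2n$ is within absolute constant factors of $p+\sqrt{np\min\{p,\log(2+n/p)\}}$. We close with an optimal design for six states and two losses.
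\end{abstract}

\noindent\textbf{\textit{Index terms---}} Linear systems, Resilience, Redundancy, Tight frames, Hadamard matrices.

\section{Introduction}

An actuator that escapes control can work against the others, so tolerating it takes more redundancy than tolerating a shutdown. Bouvier and Ornik \cite{BO} quantified this redundancy for linear driftless systems with energy-bounded inputs. Let $m_p(n)$ be the least number of actuators with which such a system with $n$ states can withstand the loss of control authority over any $p$ of them. The main theorem of \cite{BO} is $m_1(n)=2n+1$. For $p\geq2$, that work gives $m_p(n)\leq2pn+1$, shows by three examples that this bound is not always sharp, and leaves the minimum open. We are not aware of a later bound on $m_p(n)$ in the control literature.

Closely related questions arise in frame theory. Equiangular tight frames attain the Welch bound \cite{Welch} and are optimal against two erasures \cite{HP,BP}. Acevedo et al.\ \cite{Acevedo} express this bound through matrices whose small principal submatrices are positive semidefinite, and our lower bound for $p=2$ is a strict form of their Proposition~2.2. The difficulty lies in approaching it for a prescribed $n$. The relevant equiangular frames exist only for sparse values of $n$, and the constructions from designs \cite{GS,FMT,BOC} need a Hadamard matrix of order close to $\sqrt{2n}$. Their accuracy is thus tied to the gaps between Hadamard orders, as is that of the flat orthogonal matrices of \cite{AJM}. These gaps are the subject of rapid progress; see \cite{DJ,oddpart,asymptotic} and the result of Young reported in \cite[Appendix~D]{trade}. We rely on none of these recent results, and our error term does not depend on the size of the gaps.

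We make two contributions. First, with
\begin{equation}\label{eq:L}
L(n):=2n+\left\lfloor\frac{3+\sqrt{8n+1}}{2}\right\rfloor,
\end{equation}
we prove that $L(n)\leq m_2(n)\leq L(n)+6$ for all sufficiently large $n$, and that $m_2(n)=L(n)$ for infinitely many $n$. Second, we determine $m_p(n)-2n$ up to absolute constant factors for all $n\geq1$ and $p\geq2$. In particular, the leading term $2n$ of the single-loss theorem remains correct whenever $p=o(n)$.

Section~\ref{sec:problem} states the problems and recalls what we need from \cite{BO}. Section~\ref{sec:matrices} translates resilience into a property of symmetric orthogonal matrices. Section~\ref{sec:size} proves the bounds, and Section~\ref{sec:examples} gives small examples. Two auxiliary existence results are proved in the appendices.

\medskip
\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i^{th}$ coordinate vector, $\mathbf 1_k$ for the vector of $k$ ones, and $J_k=\mathbf 1_k\mathbf 1_k^\top$. Positive definiteness and semidefiniteness are denoted by $\succ0$ and $\succeq0$, and the Kronecker product by $\otimes$. Norms are Euclidean for vectors and spectral for matrices. A \textit{Hadamard matrix} of order $k$ is a $k\times k$ matrix $H$ with entries $\pm1$ and $HH^\top=kI$. Logarithms are natural unless a base is shown.

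\section{Problem Statement}\label{sec:problem}

Consider the system $\dot x=\bar B\bar u$ with $\bar B\in\R^{n\times m}$. When control over $p<m$ actuators is lost, their columns form a matrix $C$, the other columns form a matrix $B$, and
\begin{equation}\label{eq:ode}
\dot x(t)=Bu(t)+Cw(t),\qquad x(0)=x_0,\qquad \|u\|_{\mathcal L_2}\leq1,\quad \|w\|_{\mathcal L_2}\leq1.
\end{equation}
The undesirable input $w$ is measured, and the control $u$ may depend on it.

\begin{mydef}
The matrix $\bar B$ is \textit{$p$-resilient} if, for every choice of $p$ lost columns and every target ball, there is a time at which \eqref{eq:ode} can be brought to that ball for every admissible $w$. The least $m$ for which a $p$-resilient $n\times m$ matrix exists is denoted by $m_p(n)$.
\end{mydef}

We use resilience only through the following criterion.

\begin{thm}[{\cite[Proposition 2]{BO}}]\label{thm:BO}
The matrix $\bar B$ is $p$-resilient if and only if $F:=BB^\top-CC^\top\succ0$ for every choice of $p$ lost columns.
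\end{thm}

When $F\succ0$, an admissible feedback law is given in \cite[Theorem 5]{BO}. What remains is the design of $\bar B$.

\begin{problem}\label{pb:two}
Find the least number of actuators of a $2$-resilient system with $n$ states.
\end{problem}

\begin{problem}\label{pb:all}
Find how $m_p(n)$ grows jointly in $n$ and $p$.
\end{problem}

\section{Resilient Control Matrices}\label{sec:matrices}

\subsection{Reflections}

We call a symmetric orthogonal matrix a \textit{reflection}. A resilient matrix has rank $n$, since $\bar B\bar B^\top\succeq F\succ0$. To any $\bar B$ of rank $n$ we associate the reflection
\[
R:=I_m-2\bar B^\top(\bar B\bar B^\top)^{-1}\bar B,\qquad\text{for which}\qquad \Tr R=m-2n.
\]
Every reflection of order $m$ and trace $m-2n$ arises in this way: take a basis of its $(-1)$-eigenspace as the rows of $\bar B$.

\begin{prop}\label{prop:reflection}
A matrix $\bar B$ of rank $n$ is $p$-resilient if and only if all $p\times p$ principal submatrices of $R$ are positive definite.
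\end{prop}
\begin{proof}
Let $\tilde C=(\bar B\bar B^\top)^{-1/2}C$. The matrix $F=\bar B\bar B^\top-2CC^\top$ is congruent to $I_n-2\tilde C\tilde C^\top$, and the corresponding principal submatrix of $R$ is $I_p-2\tilde C^\top\tilde C$. Each is positive definite exactly when $2\|\tilde C\|^2<1$.
\end{proof}

\subsection{From semidefinite to definite}

Our constructions will have some singular $2\times2$ principal submatrices. A small rotation repairs them.

\begin{prop}\label{prop:strict}
Let $R$ be a reflection of order $m$ and trace $m-2n$, with $n\geq1$, whose diagonal is positive and whose $2\times2$ principal submatrices are positive semidefinite. Suppose that there is a unit vector $\ell$ with $R\ell=\ell$ and the following property. Whenever the submatrix on $\{i,j\}$ is singular, with kernel vector $z$ extended by zeros, we have $\ell^\top z=0$ and $2\ell_i^2<R_{ii}$. Then $m_2(n)\leq m$.
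\end{prop}
\begin{proof}
Since the diagonal is positive, each singular pair has a single kernel vector $z$ up to scaling, and $z_iz_j\neq0$. As $z^\top Rz=0$, this vector is not orthogonal to the $(-1)$-eigenspace. We can therefore choose a unit vector $u$ in that eigenspace with $u^\top z\neq0$ for all these finitely many $z$. Define
\[
u_\varepsilon=u\cos\varepsilon+\ell\sin\varepsilon,\qquad R_\varepsilon=R+2uu^\top-2u_\varepsilon u_\varepsilon^\top.
\]
Because $\ell$ is orthogonal to the $(-1)$-eigenspace, $R_\varepsilon$ is a reflection with the same trace as $R$. For a singular pair,
\begin{gather*}
e_i^\top R_\varepsilon e_i=R_{ii}+O(\varepsilon),\qquad z^\top R_\varepsilon z=2(u^\top z)^2\sin^2\varepsilon,\\
e_i^\top R_\varepsilon z=-2\varepsilon\,\ell_i\,u^\top z+O(\varepsilon^2).
\end{gather*}
The determinant of this quadratic form in the basis $(e_i,z)$ is $2\varepsilon^2(u^\top z)^2(R_{ii}-2\ell_i^2)+O(\varepsilon^3)$, which is positive for small $\varepsilon>0$. The other submatrices stay positive definite by continuity, and Proposition~\ref{prop:reflection} applies.
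\end{proof}

\section{Minimal size of resilient matrices}\label{sec:size}

\subsection{2-resilient matrices: lower bound and exact values}

We begin with a construction that adds one column to the Steiner frames of \cite{GS,FMT}, allowing unequal blocks as in \cite{BOC}.

\begin{prop}\label{prop:graph}
Consider a simple graph with $n\geq1$ edges and $d$ vertices. If a Hadamard matrix of order $k_a:=\deg(a)+1$ exists for every vertex $a$, then $m_2(n)\leq2n+d+1$.
\end{prop}
\begin{proof}
Index the rows of $\bar B$ by the edges. For each vertex $a$, delete one row from a Hadamard matrix of order $k_a$ and divide by $\sqrt{2k_a}$. Place the remaining rows at the edges containing $a$, with zeros elsewhere. These blocks have $\sum k_a=2n+d$ columns in total, and $\bar B\bar B^\top=I_n$.

The diagonal block of $R$ at $a$ has entries $\pm1/k_a$ and a positive diagonal. Two vertices $a\neq b$ share at most one edge, so the entries between their blocks are at most $1/\sqrt{k_ak_b}$ in absolute value. All $2\times2$ principal submatrices are thus positive semidefinite. Apply Proposition~\ref{prop:strict} to $\operatorname{diag}(R,1)$, with $\ell$ the last coordinate vector.
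\end{proof}

\begin{thm}\label{thm:exact}
For all $n\geq1$ we have $m_2(n)\geq L(n)$. If a Hadamard matrix of order $v\geq2$ exists and $n=v(v-1)/2$, then $m_2(n)=L(n)=v^2+1$.
\end{thm}
\begin{proof}
Let $\bar B$ be $2$-resilient and $d=m-2n$. By Proposition~\ref{prop:reflection}, $R_{ii}>0$ and $R_{ij}^2<R_{ii}R_{jj}$ for $i\neq j$. Hence $d>0$ and
\[
2n+d=m=\sum_{i,j}R_{ij}^2<\sum_{i,j}R_{ii}R_{jj}=d^2.
\]
Thus $d>(1+\sqrt{8n+1})/2$, which gives $m\geq L(n)$. For $n=v(v-1)/2$ we have $L(n)=v^2+1$, and Proposition~\ref{prop:graph} attains this value with the complete graph on $v$ vertices.
\end{proof}

Since $v$ can be any power of two, the theorem gives infinitely many exact values.

\subsection{2-resilient matrices in all large dimensions}

The last proof shows what a nearly optimal reflection must look like: it should have positive diagonal, and nearly all its entries should have magnitude very close to $1/\sqrt m$. We obtain such entries from a Kronecker product $W\otimes Q$ of two matrices of order comparable to $\sqrt m$. The factor $Q$ has a kernel, and $W$ has a few zeros in each row. We fill these zeros with a sparse matrix $K$ that adjusts the trace, and a small extra block adjusts the dimension.

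Products of this type with $K=I$ are classical \cite{GS67}. The rank-one blocks of $W$ follow Kharaghani \cite{Kh}, and the way mass passes between neighboring vectors in $K$ is adapted from spectral tetris \cite{tetris}.

\begin{prop}\label{prop:design}
Let $q\equiv1\pmod4$ be prime and $\nu=q+1$. Suppose that a symmetric Hadamard matrix of order $k+1\geq2$ exists. Let $\alpha\geq1$ and $\gamma\geq0$ be integers with $\alpha+\gamma\leq\nu$ and
\begin{equation}\label{eq:condition}
8\nu+\alpha>4\nu\sqrt{(k+1)/q}.
\end{equation}
Then $m_2(n)\leq2n+8\nu+\alpha+1$ for $n=8\nu k-4\nu+\gamma$.
\end{prop}
\begin{proof}
\textit{Step 1: the matrix $Q$.} After a global sign change and a conjugation by a diagonal sign matrix, the first row and column of the Hadamard matrix consist of ones. Deleting them leaves a symmetric $H'$ with $H'\mathbf 1_k=-\mathbf 1_k$ and $H'^2=(k+1)I-J_k$. Let $\bar e=\mathbf 1_k/\sqrt k$ and $Q=(H'+J_k/k)/\sqrt{k+1}$. Then
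\begin{equation}\label{eq:Q}
Q\bar e=0,\qquad Q^2=I-\bar e\bar e^\top,\qquad |Q_{ij}|\leq\sqrt{k+1}/k.
\end{equation}

\textit{Step 2: the matrix $W$.} Paley's conference matrix \cite{Paley}, once normalized, is a reflection $S$ of order $\nu$ with zero diagonal and all other entries $\pm1/\sqrt q$. Index it by $\Z_\nu$. For $g,g'\in[4]$ set $S_{gg'}=S$, except that
\[
S_{41}(x,x')=S(x+1,x'),\qquad S_{14}=S_{41}^\top.
\]
Each $S_{gg'}$ is orthogonal, and $S_{g'g}=S_{gg'}^\top$. Let $h_1,\dots,h_4$ be an orthonormal basis of $\R^4$ with entries $\pm\frac12$. Split $16\nu$ indices into cells of four indices, labeled by $(x,g)\in\Z_\nu\times[4]$. The block of $W$ between the cells $(x,g)$ and $(x',g')$ is defined as $S_{gg'}(x,x')\,h_{g'}h_g^\top$.

The matrix $W$ is symmetric. The block of $W^2$ between $(x,g)$ and $(x'',g'')$ is
\[
(h_g^\top h_{g''})\sum_{g'}(S_{gg'}S_{g'g''})(x,x'')\,h_{g'}h_{g'}^\top,
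\]
which equals $I_4$ if the two cells coincide and $0$ otherwise. So $W$ is a reflection, with entries at most $1/(4\sqrt q)$ in absolute value. Let $M_x$ be the union of the cells $(x,2)$ and $(x,3)$. Since $S$ has zero diagonal, the principal submatrices of $W$ on the sets
\begin{equation}\label{eq:zeros}
(x-1,4)\cup(x,1),\qquad (x,1)\cup M_x,\qquad M_x\cup(x,4)
\end{equation}
vanish.

\textit{Step 3: the matrix $K$.} Define $\theta=\alpha/\nu$, $\rho=1-\theta/8$, $\kappa=\frac12+\frac\theta{16}$, and
\[
\phi_x=\tfrac14+\tfrac12\big(x\theta-\lfloor x\theta\rfloor\big),\qquad \delta_x=\lfloor(x+1)\theta\rfloor-\lfloor x\theta\rfloor\in\{0,1\}.
\]
Both sequences have period $\nu$. Exactly $\alpha$ of the $\delta_x$ equal $1$, and $2(\phi_{x+1}-\phi_x)=\theta-\delta_x$. Let $f_j=(h_j,h_j)/\sqrt2\in\R^8$.

We build two matrices $U$ and $V$ with $16\nu$ rows. For every $x$, the matrix $U$ receives the three columns
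\[
\begin{array}{lll}
\sqrt{1-\phi_x}\,h_1\ \text{on }(x-1,4)&\text{and}&\sqrt{\phi_x}\,h_1\ \text{on }(x,1),\\[1mm]
\sqrt{\rho-\phi_x}\,h_2\ \text{on }(x,1)&\text{and}&\sqrt{1-\rho+\phi_x}\,f_1\ \text{on }M_x,\\[1mm]
\sqrt{\rho-1+\phi_{x+1}}\,h_2\ \text{on }(x,4)&\text{and}&\sqrt{2-\rho-\phi_{x+1}}\,f_2\ \text{on }M_x,
\end{array}
\]
each being zero elsewhere. The radicands are positive because $\frac14\leq\phi_x<\frac34$ and $\frac78\leq\rho<1$. We then add columns supported on $M_x$:
\begin{itemize}
\item if $\delta_x=1$, we add $f_3$ to $V$;
\item for $\gamma$ of the values $x$ with $\delta_x=0$, we add $(h_3,0)$ and $(0,h_3)$ to $V$;
\item for the remaining values of $x$, we add $f_3$ to $U$.
\end{itemize}
The columns of $[U\ V]$ are orthonormal. The $\beta:=\alpha+2\gamma$ columns of $V$ have disjoint supports and entries at most $\frac12$ in absolute value.

On the cells $(x,1)$ and $(x,4)$, the diagonal of $2UU^\top+VV^\top$ equals $2\rho/4=1-\kappa$. On $M_x$ it equals
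\[
\tfrac18\big(2(3-2\rho+\phi_x-\phi_{x+1})+2-\delta_x\big)=\tfrac18(8-4\rho-\theta)=1-\kappa.
\]
This matrix is positive semidefinite, so all its entries are at most $1-\kappa$ in absolute value. Therefore $K:=I-2UU^\top-VV^\top$ satisfies
\begin{equation}\label{eq:K}
K^2=I-VV^\top,\qquad KV=0,\qquad K_{aa}=\kappa,\qquad |K_{ab}|\leq1-\kappa<\kappa\quad(a\neq b).
\end{equation}
Every column of $U$ and $V$ is supported on one of the sets \eqref{eq:zeros}. Hence $K_{ab}W_{ab}=0$ for all $a,b$.

\textit{Step 4: the reflection.} Let $D$ be the $(\beta+1)\times\beta$ matrix of nonconstant discrete cosine vectors,
\[
D_{ij}=\sqrt{\frac2{\beta+1}}\,\cos\frac{\pi j(2i-1)}{2(\beta+1)}.
\]
Its columns form an orthonormal basis of $\mathbf 1_{\beta+1}^\perp$. Define
\[
R=\begin{bmatrix}W\otimes Q+K\otimes\bar e\bar e^\top&VD^\top\otimes\bar e\\ DV^\top\otimes\bar e^\top&J_{\beta+1}/(\beta+1)\end{bmatrix}.
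\]
By \eqref{eq:Q} and \eqref{eq:K}, the upper left block of $R^2$ is
\[
I\otimes(I-\bar e\bar e^\top)+(I-VV^\top)\otimes\bar e\bar e^\top+VV^\top\otimes\bar e\bar e^\top=I.
\]
The off-diagonal blocks vanish since $KV=0$ and $D^\top J_{\beta+1}=0$. The last block is $DD^\top+J_{\beta+1}/(\beta+1)=I$. So $R$ is a reflection of order $m=16\nu k+\beta+1$, and
\[
\Tr R=16\nu\kappa+1=8\nu+\alpha+1=m-2n.
\]

\textit{Step 5: the $2\times2$ submatrices.} Write the indices of the first block as $(a,i)$ with $i\in[k]$. The diagonal of $R$ is $\kappa/k$ on the first block and $1/(\beta+1)$ on the second. There are three kinds of pairs.
\begin{itemize}
\item For $a\neq b$, the entry between $(a,i)$ and $(b,j)$ is either $K_{ab}/k$ or $W_{ab}Q_{ij}$. Its absolute value is less than $\kappa/k$. In the first case this is \eqref{eq:K}. In the second case it follows from \eqref{eq:condition}, which reads $\sqrt{k+1}/(4\sqrt q)<\kappa$.
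\item Each row of $V$ has at most one nonzero entry. An entry between the two blocks therefore has square at most $\frac14\cdot\frac2{\beta+1}\cdot\frac1k<\frac\kappa k\cdot\frac1{\beta+1}$.
\item For a pair $(a,i),(a,j)$, or a pair within the second block, the four entries of the submatrix are equal. Its kernel vector is $(1,-1)$.
\end{itemize}
Only the pairs of the third kind are singular. Let $\xi\in\R^{16\nu}$ equal $f_4$ on $M_0$ and zero elsewhere, and let $\ell=(\xi\otimes\bar e,\,0)$. Since $U^\top\xi=0$ and $V^\top\xi=0$, we have $R\ell=\ell$. The vector $\ell$ is constant on each singular pair. It vanishes on the second block, and on the first block twice the square of each entry is at most $1/(4k)<\kappa/k$. Proposition~\ref{prop:strict} concludes.
\end{proof}

To reach a prescribed $n$, we need a prime $q$ for which $n/(8q)$ falls close to a symmetric Hadamard order. The next two statements provide one. They are proved in Appendices~\ref{apx:hadamard} and~\ref{apx:primes} by known methods, and we claim no novelty for them.

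\begin{prop}\label{prop:hadamard}
For every sufficiently large real $y$, there is a positive integer $G\leq y^{1/100}$ such that a symmetric Hadamard matrix of order $G(4j+1)$ exists for every integer $j$ with $1\leq j\leq y$.
\end{prop}

\begin{prop}\label{prop:primes}
Fix $\eta\in(0,1)$ and let $P$ be sufficiently large. If $P^{7/4}\leq X\leq P^{17/8}$, then every arc of $\R/\Z$ of length at least $P^{-1/60}$ contains $X/q$ for some prime $q\equiv1\pmod4$ with $P<q\leq(1+\eta)P$.
\end{prop}

We can now answer Problem~\ref{pb:two} up to six actuators.

\begin{thm}\label{thm:six}
For all sufficiently large $n$,
\[
L(n)\leq m_2(n)\leq L(n)+6.
\]
In particular, $m_2(n)=2n+\sqrt{2n}+O(1)$.
\end{thm}
\begin{proof}
The lower bound is in Theorem~\ref{thm:exact}. Fix a small $\eta>0$ and take $n$ large in terms of $\eta$. The constants in $O(\eta)$ below are absolute. Let $y=\sqrt{2n}$ and $P=(1-2\eta)y/8$, and take $G$ from Proposition~\ref{prop:hadamard}.

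Apply Proposition~\ref{prop:primes} with $X=n/(32G)$ and an arc of length $\eta/(4G)$. It gives a prime $q\equiv1\pmod4$ in $(P,(1+\eta)P]$ and an integer $j$ such that
\[
0\leq\frac n{8q}-G(4j+1)-\frac{41}{16}\leq\eta.
\]
Since $n/(8q)=(\frac12+O(\eta))y$, we have $1\leq j\leq y$. Thus $k+1:=G(4j+1)$ is the order of a symmetric Hadamard matrix. With $\nu=q+1$,
\[
\frac n{8\nu}=\frac n{8q}-\frac{y^2}{16q\nu}=\frac n{8q}-4+O(\eta)=k-\frac7{16}+O(\eta).
\]
Hence the integer $\gamma:=n-8\nu k+4\nu$ equals $(\frac12+O(\eta))\nu$. The right-hand side $\tau$ of \eqref{eq:condition} satisfies
\[
\tau^2=(2n+24\nu-2\gamma)\Big(1+\frac1q\Big)=y^2+\Big(\frac{23}8+8+O(\eta)\Big)y.
\]
So $\tau=y+\frac{87}{16}+O(\eta)<y+\frac{11}2$ when $\eta$ is small.

Set $\alpha:=\lfloor\tau\rfloor+1-8\nu$, so that \eqref{eq:condition} holds. As $(1-2\eta)y\leq8\nu\leq(1-\eta)y+8$, we have $1\leq\alpha=O(\eta)\nu$, and thus $\alpha+\gamma\leq\nu$. Proposition~\ref{prop:design} gives
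\[
m_2(n)-2n\leq\lfloor\tau\rfloor+2\leq\big\lfloor y+\tfrac32\big\rfloor+6\leq L(n)-2n+6.\qedhere
\]
\end{proof}

\subsection{Higher degrees of resilience}

We turn to Problem~\ref{pb:all}, starting with a necessary condition. Its proof tests $R$ on random sparse vectors, in the spirit of Maurey's empirical method. The first step is a one-sided analogue of the trace bound for restricted isometries \cite[Chapter~6]{FR}. No assumption is made on the norms of the columns.

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ such that every $p$-resilient $n\times m$ matrix with $p\geq2$ satisfies $m>2\max\{n,p\}$ and
\[
(m-2n)^2\geq c\,pm\,\min\{p,\log(m/p)\}.
\]
\end{prop}
\begin{proof}
By Proposition~\ref{prop:reflection}, $d:=m-2n=\Tr R>0$. By Theorem~\ref{thm:BO}, any $p$ coordinates of a nonzero vector $\bar B^\top h$ carry less than half of its squared norm, so $m>2p$.

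Let $\xi$ be the random vector equal to each of $\pm e_i/\sqrt{R_{ii}}$ with probability $R_{ii}/(2d)$. Then $\E\xi=0$, $\E\xi\xi^\top=I/d$ and $\xi^\top R\xi=1$. Let $\xi_1,\dots,\xi_p$ be independent copies of $\xi$, and let $s=\lfloor p/2\rfloor\geq p/3$.

\textit{Step 1: a first bound.} The matrix $(\xi_i^\top R\xi_j)_{i,j}=I+M$ is positive semidefinite, since it involves at most $p$ coordinates. With $b=(p-1)m/d^2$, we have $\Tr M=0$, $\E\Tr M^2=pb$, and
\[
\E\Tr M^3=p(p-1)(p-2)\frac{\Tr R^3}{d^3}=pb\,\frac{p-2}m.
\]
Therefore $0\leq\E\Tr\big((I+M)(M-bI)^2\big)=pb\big(1+\frac{p-2}m-b\big)$. So $b\leq\frac32$, and
\begin{equation}\label{eq:first}
d^2\geq\tfrac23\,sm.
\end{equation}

\textit{Step 2: a change of measure.} Let $r=2d/m$ and $T=\{j:R_{jj}\leq r\}$, so that $|T|\geq m/2$. For $j\in T$, the variable $a_j=(R\xi)_j/\sqrt r$ is symmetric, and $|a_j|\leq1$ because $R_{ij}^2\leq R_{ii}R_{jj}$. Its variance is $\sigma^2=m/(2d^2)$, and $s\sigma^2\leq1$ by \eqref{eq:first}. If $s\sigma\leq96$, then $d^2\geq ms^2/(2\cdot96^2)$ and we are done.

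Assume that $s\sigma>96$ and let $\lambda=96/(s\sigma^2)$, so that $\lambda\sigma<1$. The convex function $\psi_j(t)=\log\E e^{ta_j}\geq0$ satisfies $\psi_j(0)=\psi_j'(0)=0$ and
\[
\psi_j(\lambda)\geq\log(1+\lambda^2\sigma^2/2)\geq\lambda^2\sigma^2/4=24\lambda/s.
\]
Hence $\psi_j'(\lambda_j)=24/s$ for some $\lambda_j\in(0,\lambda]$. Let $\mathbb P_j$ be the law under which $\xi_1,\dots,\xi_s$ are independent, each with density $e^{\lambda_ja_j-\psi_j(\lambda_j)}$ relative to the law of $\xi$. Then $\E_ja_j=24/s$. Using the symmetry of $a_j$, the bound $|a_j|\leq1$ and $\cosh t\leq1+|\sinh t|$, we get
\[
\E_ja_j^2\leq e^{-\psi_j(\lambda_j)}\,\E\big[a_j^2+a_j\sinh(\lambda_ja_j)\big]\leq\sigma^2+24/s.
\]
Let $x=\xi_1+\dots+\xi_s$ and $X_j=(Rx)_j/\sqrt r$. Under $\mathbb P_j$, the variable $X_j$ has mean $24$ and variance at most $25$. By Chebyshev's inequality, $\mathbb P_j(12\leq X_j\leq36)\geq\frac34$.

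\textit{Step 3: two incompatible sparse vectors.} Suppose that $e^{36\lambda}\leq d/s$. The density of one sample is at most $e^\lambda$, so the Cauchy--Schwarz inequality and $\E\xi\xi^\top=I/d$ give $\|\E_j\xi\|^2\leq e^\lambda/d\leq1/s$. Since $\|R\|=1$,
\[
\E_j\,x^\top Rx\leq s+s^2\|\E_j\xi\|^2\leq2s.
\]
As $x^\top Rx\geq0$, Markov's inequality shows that the event
\[
\mathcal E_j=\{12\leq X_j\leq36,\ x^\top Rx\leq8s\}
\]
has $\mathbb P_j(\mathcal E_j)\geq\frac12$. On $\mathcal E_j$ the density of $\mathbb P_j$ is at most $e^{36\lambda}\leq d/s$. So $\mathcal E_j$ has probability at least $s/(2d)$ under the original law. Summing over $j\in T$, we can fix a value of $x$ for which $\mathcal E_j$ holds for all $j$ in a set $T'\subseteq T$ with $|T'|\geq ms/(4d)=s/(2r)$.

Let $z$ be the sum of $s$ independent vectors drawn uniformly from $\{e_j/\sqrt r:j\in T'\}$. We always have $x^\top Rz\geq12s$, while $\E z^\top Rz\leq s+s^2/(r|T'|)\leq3s$. Fix a value with $z^\top Rz\leq3s$. Together, $x$ and $z$ involve at most $p$ coordinates, on which $R$ is positive definite. Then
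\[
144s^2\leq(x^\top Rz)^2\leq(x^\top Rx)(z^\top Rz)\leq24s^2,
\]
a contradiction.

Therefore $\log(d/s)<36\lambda=6912\,d^2/(sm)$. By \eqref{eq:first}, $d/s\geq\sqrt{m/p}$, and the result follows.
\end{proof}

This necessary condition is also sufficient up to a constant. To show it we use a random subspace, with the usual net argument \cite[Chapter~9]{FR}, and the classical decomposition of a finite affine plane into parallel classes.

\begin{thm}\label{thm:all}
There are absolute constants $c_1,c_2>0$ such that, for all $n\geq1$ and $p\geq2$,
\[
c_1\Delta\leq m_p(n)-2n\leq c_2\Delta,\qquad\text{where}\quad\Delta=p+\sqrt{np\,\min\{p,\log(2+n/p)\}}.
\]
\end{thm}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}, because $m>2\max\{n,p\}$ implies $(m/p)^2\geq2+n/p$. For the upper bound we give two designs.

\textit{A random design.} Let $m=2n+d$, and choose the $(-1)$-eigenspace of $R$ uniformly among the $n$-dimensional subspaces of $\R^m$. For a fixed unit vector $x$, the variable $x^\top Rx$ has mean $d/m$ and is distributed as a $2$-Lipschitz function of a uniform point on the sphere. By concentration on the sphere,
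\[
\mathbb P\big(|x^\top Rx-d/m|\geq d/(2m)\big)\leq2e^{-c_3d^2/m}
\]
for an absolute constant $c_3>0$. The unit sphere of each set of $p$ coordinates has a $\frac14$-net of at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.

There are at most $(em/p)^p$ sets of $p$ coordinates. By a union bound, there is an absolute constant $c_4$ such that, whenever
\begin{equation}\label{eq:random}
d^2\geq c_4\,mp\log(em/p),
\end{equation}
some $R$ has all its $p\times p$ principal submatrices at distance less than $d/m$ from $(d/m)I$. These submatrices are then positive definite.

Take $d=\big\lceil c_5\big(p+\sqrt{np\log(2+n/p)}\big)\big\rceil$ with $c_5$ a large absolute constant. If $d\leq n$, then \eqref{eq:random} follows from $m\leq3n$. If $d>n$, it follows from $m\leq3d$ and $d/p\geq c_5$. This settles the case $p\geq\log(2+n/p)$.

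\textit{An explicit design.} Now let $p<\log(2+n/p)$. Let $q\geq4p$ be a power of two, and index the coordinates by $\mathbb F_q^2$. For each of the $q+1$ directions, consider the functions of zero sum that are constant on the lines of that direction. These spaces have dimension $q-1$ and are mutually orthogonal. The projection onto one of them has entry $1/q-1/q^2$ between points on a common line of that direction, and $-1/q^2$ otherwise.

Let $\Pi$ be the sum of $q/2-p$ of these projections, and $R=I-2\Pi$. The diagonal entries of $R$ are at least $2p/q$. The others are at most $2/q$ in absolute value, since two distinct points determine one direction. All $p\times p$ principal submatrices are thus positive definite by diagonal dominance. We obtain a $p$-resilient matrix with
\[
n_q=(q/2-p)(q-1)\in[q^2/8,\,q^2/2]\quad\text{rows},\qquad\text{and}\qquad\Tr R\leq3pq.
\]

Write $n$ greedily as a sum of numbers $n_q$ and a remainder $n'<32p^2$. Each $n_q$ is used at most $16$ times, since $n_{2q}\leq16n_q$, and only values $q\leq\sqrt{8n}$ occur. Give each of the $n'$ remaining states $2p+1$ identical actuators. A block diagonal matrix with $p$-resilient blocks is $p$-resilient, so $m_p(n)-2n=O(p\sqrt n+p^3)$. This is $O(p\sqrt n)$ because $p<\log(2+n)$.
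\end{proof}

As $n\to\infty$, Theorem~\ref{thm:all} shows that $m_p(n)/n\to2$ if and only if $p/n\to0$. It also shows that $O(n+p)$ actuators always suffice, in place of the $2pn+1$ of \cite{BO}.

\section{Numerical examples}\label{sec:examples}

For six states, Theorem~\ref{thm:exact} gives $m_2(6)=17$. An explicit optimal matrix is obtained from the rows $r_1=(1,1,-1,-1)$, $r_2=(1,-1,1,-1)$ and $r_3=(1,-1,-1,1)$:
\[
\bar B=\begin{bmatrix}
r_1&r_1&0&0&1\\
r_2&0&r_1&0&3^{-1}\\
r_3&0&0&r_1&3^{-2}\\
0&r_2&r_2&0&3^{-3}\\
0&r_3&0&r_2&3^{-4}\\
0&0&r_3&r_3&3^{-5}
\end{bmatrix}.
\]
Call the columns $b_1,\dots,b_{17}$. The first sixteen have squared norm $3$, mutual inner products $\pm1$, and $\sum_{i\leq16}b_ib_i^\top=8I$. If $b_i$ and $b_{17}$ are lost, then $F\succeq(2-\|b_{17}\|^2)I\succ0$. If $b_i$ and $b_j$ are lost with $i,j\leq16$, then $F=(8I-2CC^\top)+b_{17}b_{17}^\top$. The first term is positive semidefinite, with kernel spanned by one of $b_i\pm b_j$. That vector is nonzero with entries in $\{0,\pm1,\pm2\}$, so it is not orthogonal to $b_{17}$, and $F\succ0$.

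Table~\ref{tab} compares Proposition~\ref{prop:graph} with the designs of \cite{BO}. For $n=8$ we subdivide one edge of the complete graph on four vertices and attach a pendant edge to the new vertex. For $n=12$ we use the cube.

\begin{table}[ht]
\centering
\caption{Number of actuators of $2$-resilient systems.}\label{tab}
\begin{tabular}{|l||c|c|c|c|}
\hline
Number of states $n$&6&8&12&28\\ \hline
Designs stated in \cite{BO}&24&32&46&113\\ \hline
Proposition~\ref{prop:graph}&17&23&33&65\\ \hline
Lower bound $L(n)$&17&21&30&65\\ \hline
\end{tabular}
\end{table}

Finally, \cite{BO} suggests that $4n$ actuators cannot give $2$-resilience for $n\leq5$. They can for $n=2$. The eight columns $(\cos\frac{j\pi}8,\sin\frac{j\pi}8)$, $j\in[8]$, satisfy $\bar B\bar B^\top=4I$ and $\|C\|^2\leq1+\cos\frac\pi8<2$ for every pair.

\section{Conclusions and Future Work}

We studied linear driftless systems with energy-bounded inputs that lose several actuators. For two losses, we located the minimal number of actuators among seven consecutive integers in all large dimensions, and found it exactly in infinitely many. For any number $p\geq2$ of losses, we found its excess over $2n$ up to constant factors.

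Three questions remain. We have not determined $m_2(n)$ exactly for every $n$. We have not computed the dimension from which Theorem~\ref{thm:six} applies, and our proof would give a very large one. Lastly, the design of Theorem~\ref{thm:all} is random when $p\geq\log(2+n/p)$, and an explicit replacement would be useful.

\appendix

\section{Symmetric Hadamard matrices}\label{apx:hadamard}

The following argument is a symmetric variant of Craigen's method \cite{Craigen}, combined with the greedy double-base expansion of \cite{DJM}.

\begin{proof}[Proof of Proposition~\ref{prop:hadamard}]
A \textit{Golay pair} of length $l$ consists of two polynomials $f,g$ of degree $l-1$, with coefficients $\pm1$, such that $f(z)f(1/z)+g(z)g(1/z)=2l$. Golay pairs exist for all lengths $2^a10^b$ with $a,b\geq0$ \cite{Turyn}.

Fix $\zeta\in(0,1)$. Since $\log_210$ is irrational, there is an integer $t_0$ such that every interval $[(1-\zeta)t,t]$ with $t\geq t_0$ contains such a length. By greedy subtraction, every positive integer $j\leq y$ is a sum of at most $N:=\lceil\log y/\log(1/\zeta)\rceil+t_0$ such lengths. With $\zeta$ small and $y$ large, $G:=16^N\leq y^{1/100}$.

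We thus have $2N$ sign sequences, some possibly empty, of total length $2j$. Lay them consecutively on the positions $1,\dots,2j$. Let $T$ be the cyclic shift of order $4j+1$. Define $A_i$ as the sum of $\pm T^t$ over the positions $t$ of the $i^{th}$ sequence, with its signs. Then $\sum_iA_iA_i^\top=2jI$, and the supports of $I$, the $A_i$ and the $A_i^\top$ partition the entries.

Next, let $a=(1,1)^\top$, $b=(1,-1)^\top$, $X_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $X_2=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. The $4\times4$ matrices
\begin{gather*}
E=X_1\otimes aa^\top+X_2\otimes bb^\top,\qquad Y=X_1\otimes aa^\top-X_2\otimes bb^\top,\\
Z=(X_1+X_2)\otimes ab^\top
\end{gather*}
have entries $\pm1$, and $E,Y$ are symmetric. From $a^\top b=0$ and $X_1(X_1+X_2)=(X_1+X_2)X_2$ we get
\begin{gather*}
E^2=Y^2=4I,\qquad Z^2=0,\qquad ZZ^\top+Z^\top Z=8I,\\
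EY=YE,\qquad EZ=ZE,\qquad YZ=-ZY.
\end{gather*}
Following the Jordan--Wigner pattern, set $\Gamma=Y^{\otimes2N}$ and $Z_i=Y^{\otimes(i-1)}\otimes Z\otimes E^{\otimes(2N-i)}$. These sign matrices have order $G$. Each $Z_i$ anticommutes with $\Gamma$, and with $Z_{i'}$ and $Z_{i'}^\top$ for $i'\neq i$. Moreover, $\Gamma^2=GI$, $Z_i^2=0$ and $Z_iZ_i^\top+Z_i^\top Z_i=2GI$.

The matrix
\[
H=\Gamma\otimes I+\sum_{i=1}^{2N}\big(Z_i\otimes A_i+Z_i^\top\otimes A_i^\top\big)
\]
is symmetric with entries $\pm1$. Since circulant matrices commute, these relations give $H^2=GI+2G\,I\otimes\sum_iA_iA_i^\top=G(4j+1)I$.
\end{proof}

\section{Choice of the prime}\label{apx:primes}

Sums of $e^{2\pi iX/q}$ over primes are classical; see for instance \cite{GR}. We include a proof because we need a congruence condition. We write $\mathrm e(t)=e^{2\pi it}$, use $\ll$ for inequality up to a constant, and use $\asymp$ when it holds both ways.

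\begin{proof}[Proof of Proposition~\ref{prop:primes}]
Van der Corput's third derivative test \cite[Theorem 5.11]{Titchmarsh} states that if $|f'''|\asymp\mu$ on an interval of length $O(N)$, then $\sum\mathrm e(f(b))\ll N\mu^{1/6}+N^{1/2}\mu^{-1/6}$ over that interval. Hence, for any interval of integers $b\asymp N$ and any real $\vartheta$,
\begin{equation}\label{eq:vdc}
\sum_b\mathrm e\Big(\frac{\Phi N}b+\vartheta b\Big)\ll NP^{-1/24}\qquad\text{if }N\gg P^{1/2}\text{ and }P^{1/4}\ll|\Phi|\ll P^{5/4}.
\end{equation}

Let $\mathcal I=(P,(1+\eta)P]$, let $\chi$ be a character modulo $4$, and let $P^{7/4}\leq Y\leq P^{9/4}$. Consider $\sum_{t\in\mathcal I}\Lambda(t)\chi(t)\mathrm e(Y/t)$, where $\Lambda$ is the von Mangoldt function. Vaughan's identity \cite[Chapter 24]{Davenport}, with both cutoffs equal to $P^{1/4}$, splits it into $O(\log^2P)$ sums
\[
\Sigma=\sum_{a\asymp M,\ b\asymp N,\ ab\in\mathcal I}u_av_b\,\mathrm e\Big(\frac Y{ab}\Big).
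\]
Here $MN\asymp P$, $M\ll P^{1/2}$ and $|u_a|,|v_b|\leq P^{o(1)}$. In each sum, either $v_b$ is $\chi(b)$ or $\chi(b)\log b$, or else $M\gg P^{1/4}$.

In the first case, expand $\chi(b)$ in the functions $\mathrm e(jb/4)$ and remove the logarithm by partial summation. Then \eqref{eq:vdc} with $\Phi\asymp Y/P$ gives $\Sigma\ll P^{1-1/24+o(1)}$.

In the second case, apply the Cauchy--Schwarz inequality in $b$. For $a\neq a'$, the resulting inner sum has the form \eqref{eq:vdc} with $\Phi=Y(a'-a)/(aa'N)$, and $YP^{-3/2}\ll|\Phi|\ll Y/P$. So
\[
|\Sigma|^2\ll P^{o(1)}N\big(MN+M^2NP^{-1/24}\big)\ll P^{2-1/24+o(1)}.
\]
Averaging over the two characters and discarding the higher prime powers, we obtain
\[
\sum_{q\in\mathcal I,\ q\equiv1\ (4)}(\log q)\,\mathrm e(Y/q)\ll P^{1-1/50},
\]
where $q$ runs over primes.

This estimate applies to $Y=hX$ for all integers $1\leq h\leq P^{1/8}$. By the prime number theorem in arithmetic progressions, the total weight $\Theta=\sum\log q$ of these primes is asymptotic to $\eta P/2$. By the Erd\H{o}s--Tur\'an inequality, the weight of those for which $X/q$ lies in a given arc of length $l$ is
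\[
l\,\Theta+O\big(P^{7/8}+P^{1-1/50}\log P\big).
\]
This is positive when $l\geq P^{-1/60}$ and $P$ is large.
\end{proof}

\end{document}
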